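# The Linear DoF Region of Topological Interference Management with Interactive Decoded Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological interference management with decoded message passing, the transmitters know only the connectivity graph, and the receivers forward what they decode over a backhaul. We determine the linear degrees-of-freedom (DoF) region for every topology, when the channel gains are constant and a message may be decoded and forwarded in parts. The region is cut out by one inequality for each function that obeys Sylvester's rank axioms on the symbolic channel matrix. This infinite linear program is dual to the index coding problem whose side information is the conflict digraph itself. Every linear index code gives a converse for linear message passing, and every Shannon-type index coding converse gives a message passing scheme. As a result, a finite linear program gives the linear region of every network with at most five users. The duality also yields a necessary and sufficient condition for orthogonal access to be linearly optimal, and shows that its linear optimality for the sum DoF is undecidable. Finally, we exhibit networks with only mutual interference in which passing parts of messages achieves the optimal 1/2 DoF per user. In these networks the symmetric DoF tends to zero for all codes without message passing, and for all linear codes that pass whole messages.

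## I. Introduction

Channel knowledge at the transmitters is expensive, while knowledge of which links are significant is cheap. Topological interference management (TIM) asks what can be achieved with only the latter. Jafar [1] showed that its linear version is equivalent to linear index coding, where each receiver knows the messages that do *not* interfere with it.

In a cellular uplink the receivers also share a backhaul. They can send their observations to a central processor, or they can forward only the messages they have decoded, as proposed by Ntranos, Maddah-Ali and Caire [2]. Yi and Caire [3] combined the second option with TIM and called the problem TIM-MP. They identified orthogonal access with the scheduling of acyclic sets of the conflict digraph, and proved it optimal for several classes of topologies. They left open the fundamental limits for general topologies. In particular, they asked whether orthogonal access is always linearly optimal and whether subspace alignment helps.

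We determine the linear limits for all topologies, after removing one restriction. In [3], messages are decoded whole, and different decoding orders are combined by time sharing. We allow a message to be split into parts that are decoded at different stages. Each receiver still decodes only its own data, and each decoded bit still travels once to each receiver it interferes with. We call this *interactive* message passing. Our converses also hold for the whole-message model.

The main observation is that successive cancellation is the operational form of an algebraic rule: the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. A rank inequality for the channel matrix that follows from this rule and the other basic rank axioms can be turned into a coding scheme. If an inequality does not follow from these axioms, some abstract rank function violates it, and that function is a converse.

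The results are organized as follows.

1. Section III gives the linear DoF region of every topology (Theorem 1). Sliding-window schemes achieve all of it.
2. Section IV places the region between the duals of the standard inner and outer bounds for index coding (Theorem 2). This settles the linear region for up to five users. When these bounds agree on the symmetric rate, decoded messages also attain the worst-case sum DoF of a central processor with arbitrary codes, per antenna and in the limit of many antennas.
3. Section V characterizes the topologies for which orthogonal access is linearly optimal. It also shows that no algorithm decides the corresponding question for the sum DoF (Theorem 3).
4. Section VI shows that splitting messages gives an unbounded gain over linear whole-message schemes, even if all interference is mutual (Theorem 4).

Several ingredients come from elsewhere. The rank axioms are those of Malcolmson's Sylvester rank functions [4]. Our separation argument follows the Goodearl–Handelman theory of states [5], applied to such functions by Hung and Li [6], and is close in spirit to Strassen's asymptotic spectrum [7]. Degenerations come from the theory of border rank [8], and the staggered layers resemble D-BLAST [9]. The converse extends the product inequality for the minranks of a graph and its complement (see [10], [11]). The new point is that, with interactive message passing and abstract ranks, this inequality becomes an exact duality.

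**Notations.** We write $[K]=\{1,\dots,K\}$. For a matrix $A$, $A[I,J]$ is the submatrix with rows $I$ and columns $J$. The block diagonal sum is $A\oplus B$, and $A^{\oplus n}$ is the sum of $n$ copies. A *corner* is a compact, convex, down-closed subset of $\mathbb R_+^K$ that contains the unit vectors. Its *antiblocker* is
$$\mathscr S^*=\Big\{d\in\mathbb R_+^K:\ \sum_j d_jw_j\le1\ \text{ for all } w\in\mathscr S\Big\}.$$
By the separation theorem, $\mathscr S^{**}=\mathscr S$.

## II. System Model

### A. Channel Model

The conflict digraph $\mathcal D$ on $[K]$ has an arc $(i,j)$ when transmitter $i$ interferes at receiver $j$. Let $N_j$ consist of $j$ and its in-neighbors. We say that receiver $j$ *hears* the users in $N_j$. In each channel use it observes
$$Y_j=\sum_{i\in N_j}h_{ji}X_i+Z_j,$$
where $Z_j$ is unit-variance Gaussian noise and each input has power at most $\mathrm{SNR}$.

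As in [1], the gains stay constant during communication. They are arbitrary complex numbers with $h_{jj}\ne0$, known only to the receivers. A DoF tuple $d$ is achievable if there are codes with rates $d_j\log\mathrm{SNR}-o(\log\mathrm{SNR})$, whose encoders do not depend on the gains, and which are reliable for each choice of gains once SNR is large enough. The possibility of vanishing cross gains is used only in Corollary 3.

### B. Problem Statement

**Definition 1 (Linear Scheme).** A linear scheme of length $n$ is an ordered list of streams. Stream $a$ has an owner $o(a)\in[K]$, a precoding column $v_a\in\mathbb C^n$ and a combining row $u_a$, such that
$$u_av_a=1,\qquad u_av_b=0\quad\text{whenever } b>a \text{ and } o(b)\in N_{o(a)}. \tag{1}$$
If user $j$ owns $m_j$ streams, the scheme has DoF $d_j=m_j/n$. The *linear DoF region* $\mathscr L(\mathcal D)$ is the closure of the set of these tuples.

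Each stream carries an independent Gaussian codeword. At step $a$, receiver $o(a)$ subtracts the earlier streams, removes the later ones with $u_a$, decodes, and forwards the result. When the gains are nonzero, the existence of $u_a$ is also necessary for recovering stream $a$ linearly at that step. Forwarding linear combinations of one's own streams adds nothing, since a change of basis turns them into streams.

Time sharing and deletion of streams show that $\mathscr L$ is a corner. We write $d_{\rm sum}$ and $d_{\rm sym}$ for its largest sum DoF and symmetric DoF.

The linear schemes of [3] are those in which each user's streams are consecutive. Let $\mathscr L_0$ be the closed convex hull of their DoF tuples. Orthogonal access achieves the convex hull $\mathscr O$ of the indicator vectors of acyclic sets. Thus
$$\mathscr O\subseteq\mathscr L_0\subseteq\mathscr L.$$

### C. Rank Functions of a Topology

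Let $\Lambda$ be the complex vector space with basis $\{x_{ji}:i\in N_j\}$. The *symbolic channel matrix* $\mathbf H$ has entry $x_{ji}$ in position $(j,i)$ if $i\in N_j$, and zero otherwise.

**Definition 2 (Rank Function).** A rank function assigns a real number $\rho(A)\ge0$ to every matrix $A$ over $\Lambda$, so that

- (R1) $\rho(PAQ)\le\rho(A)$ for all complex matrices $P,Q$;
- (R2) $\rho(A\oplus B)=\rho(A)+\rho(B)$;
- (R3) $\rho\begin{pmatrix}A&C\\0&B\end{pmatrix}\ge\rho(A)+\rho(B)$.

For example, one can substitute complex $M\times M$ matrices for the $x_{ji}$ and take any nonnegative multiple of the ordinary rank. One can also substitute elements of any complex algebra that carries a Sylvester matrix rank function. Define
$$\mathscr W(\mathcal D)=\{w\in\mathbb R_+^K:\ w_j\le\rho(x_{jj})\ \text{for all } j,\ \text{for some rank function with }\rho(\mathbf H)\le1\}.$$
Appendix A shows that $\mathscr W$ is a corner.

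## III. The Linear DoF Region

Linear TIM requires interference to be nulled exactly. With interactive message passing, it is enough to null it in a limit.

**Definition 3 (Border Fit).** A border fit of type $(m_1,\dots,m_K;n)$ consists of $m_j\times n$ matrices $U_j(t)$ and $n\times m_j$ matrices $V_j(t)$ over $\mathbb C[t,t^{-1}]$ such that
$$U_jV_j=I+O(t),\qquad U_jV_i=O(t)\quad\text{for } i\in N_j\setminus\{j\}. \tag{2}$$
Here $O(t)$ denotes a polynomial matrix with zero constant term. The other products $U_jV_i$ may have poles at $t=0$.

**Theorem 1 (Linear DoF Region).** *For every conflict digraph $\mathcal D$ and every $d\in\mathbb R_+^K$, the following are equivalent.*

*(a) $d\in\mathscr L(\mathcal D)$.*

*(b) Every rank function satisfies*
$$\sum_{j=1}^K d_j\,\rho(x_{jj})\le\rho(\mathbf H). \tag{3}$$

*(c) $d$ is a limit of tuples $(m_j/n)_j$ arising from border fits.*

*In particular, $\mathscr L=\mathscr W^*$ and $\mathscr W=\mathscr L^*$.*

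*Proof:* See Appendix B.

In the achievable scheme, $t$ is a delay. Transmitter $i$ applies the convolutional precoder $V_i(t)$, and receiver $j$ applies the filter $U_j(t)$. By (2), all remaining interference comes from earlier layers, which have already been decoded and forwarded.

**Corollary 1.** *For every topology,*
$$d_{\rm sum}=\min\{\rho(\mathbf H):\rho(x_{jj})\ge1\ \ \forall j\},\qquad \frac1{d_{\rm sym}}=\max\Big\{\sum_j\rho(x_{jj}):\rho(\mathbf H)\le1\Big\}.$$

Indeed, $\mathbf 1/\beta\in\mathscr L^*$ exactly when $d_{\rm sum}\le\beta$, and $\mathbf 1/\beta\in\mathscr W^*$ exactly when $\sum_jw_j\le\beta$ on $\mathscr W$.

**Example 1.** The clique and cycle bounds of [3] are instances of (3). For a clique $Q$, substitute 1 on $Q\times Q$ and 0 elsewhere. This gives $\sum_{j\in Q}d_j\le1$. For a dicycle $C$, substitute 1 on its diagonal entries, $-1$ on its arcs and 0 elsewhere. This gives $\sum_{j\in C}d_j\le|C|-1$. ◊

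**Example 2.** Let $\mathcal D$ be the cycle $1,2,3,4,5$ with all arcs bidirected. Decode in the order $1,\dots,5$ and take
$$v_1=v_3=(1,0)^T,\qquad v_2=v_5=(0,1)^T,\qquad v_4=(1,1)^T.$$
The two interferers of receiver 1 are aligned. Every other receiver has at most one undecoded interferer, on a different line from its own signal. So each user gets 1/2 DoF, while orthogonal access gives 2/5. ◊

**Remark 1.** Example 2 passes whole messages. Its dicycle-vertex incidence matrix is the circulant $C_5^2$, for which [3, Theorem 8] states the value 2/5. The proof there applies inclusion–exclusion to subspaces, which fails for three lines in a plane. The example also shows that one-to-one alignment can help, in contrast with [3, Lemma 4]. Our proofs use no result of [3].

## IV. Relation to Index Coding

Consider the index coding problem in which receiver $j$ knows exactly the messages in $N_j\setminus\{j\}$. This is the *complement* of the instance that [1] associates with the network. Let $\mathscr C(\mathcal D)$ be its vector linear capacity region over $\mathbb C$.

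Let $\mathscr P(\mathcal D)$ be its polymatroid, or Shannon-type, outer bound [12], [13]. Put $B_j=[K]\setminus N_j$. Then $\mathscr P$ consists of the $w\ge0$ for which some monotone submodular $f:2^{[K]}\to[0,1]$ with $f(\emptyset)=0$ satisfies
$$w_j\le f(B_j\cup\{j\})-f(B_j)\quad\text{for all } j.$$
Let $b(\mathcal D)$ be the least $\beta$ with $\mathbf 1/\beta\in\mathscr P$.

Let $\operatorname{minrk}_M(\mathcal D)$ be the least rank obtained from $\mathbf H$ by substituting $M\times M$ matrices with $x_{jj}=I$. The fractional minrank [11] is
$$\operatorname{minrk}_f=\lim_{M\to\infty}\operatorname{minrk}_M/M=\inf_M\operatorname{minrk}_M/M.$$

**Theorem 2 (Index Coding Duality).** *For every topology, $\mathscr C\subseteq\mathscr W\subseteq\mathscr P$. Consequently,*
$$\mathscr P^*\subseteq\mathscr L\subseteq\mathscr C^*,\qquad b(\mathcal D)\le d_{\rm sum}\le\operatorname{minrk}_f(\mathcal D).$$

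*Proof:* See Appendix C, which also proves the next two corollaries.

Achievability and converse thus exchange roles between the two problems. Whenever linear index codes meet the polymatroid bound, $\mathscr L=\mathscr P^*$ is given by a finite linear program.

**Corollary 2 (Five Users).** *If $K\le5$, then $\mathscr L=\mathscr P^*$ and $b=\operatorname{minrk}_f$. Orthogonal access attains $d_{\rm sum}$ for all these topologies except 28 non-isomorphic ones with five users. For those, it gives 2, whereas $d_{\rm sum}=5/2$.*

This corollary relies on the computer calculation in [13] and the classification in [14].

The minrank also has a physical meaning. Give every node $M$ antennas, and let the links be arbitrary constant $M\times M$ matrices with invertible direct links. Let $\sigma_M^{\rm MP}$ be the largest sum DoF of arbitrary codes with interactive decoded message passing. Let $\sigma_M^{\rm CP}$ be the same quantity when a central processor sees all received signals.

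**Corollary 3 (Full Cooperation).** *For every topology and every $M$,*
$$M\,b(\mathcal D)\le M\,d_{\rm sum}\le\sigma_M^{\rm MP}\le\sigma_M^{\rm CP}\le\operatorname{minrk}_M(\mathcal D).$$
*If $b=\operatorname{minrk}_f$, then $\sigma_M^{\rm MP}/M$ and $\sigma_M^{\rm CP}/M$ both converge to $d_{\rm sum}$. If $b=\operatorname{minrk}_1$, both equal $d_{\rm sum}$ already for one antenna.*

## V. The Optimality of Orthogonal Access

The antiblocker of $\mathscr O$ is
$$\mathscr M=\Big\{w\ge0:\ \sum_{j\in A}w_j\le1\ \text{ for every acyclic set } A\Big\}.$$
This is the acyclic-subgraph outer bound [15] for the index coding problem of Section IV. Taking antiblockers in Theorems 1 and 2 gives the following criterion.

**Corollary 4.** *Orthogonal access achieves all of $\mathscr L(\mathcal D)$ if and only if $\mathscr W(\mathcal D)=\mathscr M(\mathcal D)$. This holds whenever linear index codes meet the acyclic bound, and it fails whenever the polymatroid bound excludes a point of $\mathscr M$.*

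The sum DoF of orthogonal access is the size $\operatorname{mais}(\mathcal D)$ of a largest acyclic set. One might hope for a finite combinatorial test of its optimality, like the sufficient conditions in [3]. There is none.

**Theorem 3 (Undecidability).** *No algorithm decides, given $\mathcal D$, whether the linear sum DoF with interactive message passing equals $\operatorname{mais}(\mathcal D)$. This remains true for digraphs with $\operatorname{mais}(\mathcal D)=3$.*

*Proof:* See Appendix D.

**Remark 2.** Theorem 3 rules out an effectively computable finite linear program for the region of every topology. Its proof uses both directions of Theorem 1, and its converse comes from an infinite-dimensional rank function. We encode groups by Dowling configurations, as Kühne and Yashfe do for matroids [16]. A related threshold problem for ordinary index coding is treated in [17, Appendix A].

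## VI. Discussion: When Does Splitting Help?

Call a network *reciprocal* if every arc is bidirected. Its acyclic sets are independent sets, so orthogonal access gains nothing from message passing. Interactive alignment can nevertheless gain an unbounded factor.

**Theorem 4 (Unbounded Gain).** *For every $k\ge2$ there is a reciprocal network with the following properties.*

1. *Linear interactive message passing achieves symmetric DoF $1/2$, and no code achieves more.*
2. *Without message passing, every code has symmetric DoF at most $2/(k+1)$. The same bound holds for orthogonal access.*
3. *The symmetric DoF in $\mathscr L_0$ is at most $\sqrt{2/(k+1)}$.*

*Proof:* See Appendix E.

The conflict graphs are Burling graphs [18], [19], and their size is doubly exponential in $k$. The border fit in the proof was suggested by their description in terms of trees [20].

## VII. Conclusion

For constant gains and interactive decoded message passing, the linear DoF region of every topology is the antiblocker of the index coding region defined by abstract rank functions. This answers the linear optimality question for orthogonal access in that model. It also shows that message passing can matter greatly even when interference is mutual.

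We have not determined the general nonlinear region or the exact whole-message region $\mathscr L_0$. We also do not claim that finite matrix substitutions always suffice in (3). The proof gives no bound on the number of rounds needed to approach a given tuple.

## Appendix

### A. Properties of Rank Functions

By (R1), invertible complex row and column operations preserve $\rho$. So does padding with zero rows or columns, and passing to a submatrix cannot increase $\rho$. By (R1) and (R2), a zero matrix has rank 0, and $\rho$ is subadditive under concatenation. After permutations, (R3) applies to any block triangular matrix. Empty matrices have rank 0.

A matrix whose only nonzero entry is a multiple of some $x_{ji}$ has the form $P\mathbf HQ$. Summing such terms, every $A$ can be written as
$$A=P\,\mathbf H^{\oplus c_A}\,Q \tag{4}$$
for some integer $c_A$. Hence $\rho(A)\le c_A\rho(\mathbf H)$.

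The rank functions with $\rho(\mathbf H)\le1$ therefore form a closed convex subset of the compact space $\prod_A[0,c_A]$. It follows that $\mathscr W$ is compact and convex. Substituting 1 for $x_{jj}$ and 0 for all other symbols gives the $j$th unit vector, so $\mathscr W$ is a corner.

**Lemma 1.** *Let $Z$ be a matrix over $\Lambda$, and put $r(I,J)=\rho(Z[I,J])$.*

*(a) If $Z[I',J]=0$, then $r(I\cup I',J\cup J')\ge r(I,J)+r(I',J')$.*

*(b) Always, $r(I,J)+r(I',J')\ge r(I\cap I',J\cup J')+r(I\cup I',J\cap J')$.*

*Proof.* For (a), list the rows $I,I'$ and the columns $J,J'$, repeating indices if necessary. Apply (R1) and (R3).

For (b), start from $Z[I,J]\oplus Z[I',J']$. To the first copy of each row in $I\cap I'$, add its second copy. Then, from the second copy of each column in $J\cap J'$, subtract its first copy. The modified rows and the modified columns meet in a zero block. On the other columns, the modified rows form $Z[I\cap I',J\cup J']$. On the other rows, the modified columns form $Z[I\cup I',J\cap J']$, up to signs of rows. Apply (R3). ∎

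Taking $I=I'$ to be all rows shows that $\rho$ is submodular on sets of columns.

### B. Proof of Theorem 1

**(a) implies (b).** Given a linear scheme, form the square matrix
$$T_{ab}=(u_av_b)\,\mathbf H_{o(a),o(b)}.$$
By (1), $T$ is triangular with diagonal entries $x_{o(a)o(a)}$. Expanding $u_av_b$ over the $n$ coordinates writes $T$ as a sum of $n$ matrices of the form $P\mathbf HQ$. Thus $T=P'\mathbf H^{\oplus n}Q'$, and
$$\sum_jm_j\rho(x_{jj})\le\rho(T)\le n\rho(\mathbf H).$$
This inequality passes to the closure.

**(c) implies (a).** Take a border fit. Multiply all $V_i$ by a common power of $t$, and all $U_j$ by its inverse, so that the $V_i$ are polynomials of degree at most $\mu$.

Fix $L$, and identify $\mathbb C^{n(L+\mu)}$ with the vectors in $\mathbb C[t]^n$ of degree less than $L+\mu$. Give user $j$ a stream $(j,c,\tau)$ for each $c\in[m_j]$ and $0\le\tau<L$. Its precoding vector is $t^\tau$ times column $c$ of $V_j$. Its combining row maps $y(t)$ to the coefficient of $t^\tau$ in entry $c$ of $U_jy$.

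Let $i\in N_j$. The combining row of $(j,c,\tau)$, applied to stream $(i,c',\tau')$, gives the coefficient of $t^{\tau-\tau'}$ in $(U_jV_i)_{cc'}$. By (2), this is zero if $\tau'>\tau$. If $\tau'=\tau$, it is 1 for the same stream and 0 otherwise.

Ordering the streams by increasing $\tau$ therefore satisfies (1). The resulting DoF $m_jL/(n(L+\mu))$ tends to $m_j/n$.

**(b) implies (c).** We proceed in four steps.

*Step 1: a preorder.* For matrices over $\Lambda$, write $A\trianglelefteq B$ if
$$P(t)\,B\,Q(t)=A+O(t)$$
for some matrices $P,Q$ over $\mathbb C[t,t^{-1}]$.

This relation is reflexive and compatible with $\oplus$. It is also transitive. Indeed, if moreover $P'CQ'=B+O(t)$, then for large $N$,
$$P(t)P'(t^N)\,C\,Q'(t^N)Q(t)=A+O(t).$$
We have $PAQ\trianglelefteq A$ for constant $P,Q$. Multiplying the first block row by $t$ and the first block column by $t^{-1}$ shows that
$$A\oplus B\trianglelefteq\begin{pmatrix}A&C\\0&B\end{pmatrix}.$$
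Hence every nonnegative function that is additive under $\oplus$ and monotone under $\trianglelefteq$ is a rank function.

*Step 2: separation.* The set defined by (b) is down-closed, so its rational points are dense in it. We may thus assume $d_j=m_j/n$ with integers $m_j,n$ and $d\neq0$. Put
$$E=\bigoplus_j x_{jj}I_{m_j}.$$
By (b), $\rho(E)\le n\rho(\mathbf H)$ for every rank function.

Take the real vector space with one basis vector $[A]$ for each matrix $A$ over $\Lambda$. Let $\mathcal K$ be the convex cone generated by
$$[B]-[A]\quad(A\trianglelefteq B),\qquad\pm\big([A\oplus B]-[A]-[B]\big). \tag{5}$$
Since $A\trianglelefteq A\oplus A$, we have $[A]\in\mathcal K$. By (4), also $c_A[\mathbf H]-[A]\in\mathcal K$. So for every vector $y$, the set in
$$p(y)=\inf\{\lambda:\lambda[\mathbf H]-y\in\mathcal K\}$$
is nonempty and contains every number larger than one of its members.

This set is also bounded below. Substitute the identity matrix for $\mathbf H$ and take the ordinary rank. This function is additive. It is monotone under $\trianglelefteq$, because a minor that is nonzero at $t=0$ is nonzero over $\mathbb C(t)$. Its linear extension is thus nonnegative on $\mathcal K$, and it takes the value $K>0$ at $[\mathbf H]$.

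Therefore $p$ is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $\varphi\le p$ with $\varphi([E])=p([E])$. For $y\in\mathcal K$ we have $p(-y)\le0$, so $\varphi(y)\ge0$. Also $\varphi([\mathbf H])\le1$.

By Step 1, $A\mapsto\varphi([A])$ is a rank function. Hence $p([E])\le n$, and for every rational $r>n$,
$$r[\mathbf H]-[E]\in\mathcal K. \tag{6}$$

*Step 3: an asymptotic degeneration.* Relation (6) is a nonnegative combination of finitely many generators (5). The coefficients solve a rational linear system, so they can be chosen rational. Clearing denominators gives a positive integer $N$, with $Nr$ an integer, such that
$$Nr[\mathbf H]-N[E]=\sum_l([B_l]-[A_l])+\text{an integer combination of additivity relations},$$
where $A_l\trianglelefteq B_l$.

Matrices up to row and column permutations form a commutative monoid under $\oplus$. The additivity relations vanish in its group completion. Put $A=\bigoplus_l A_l$ and $B=\bigoplus_l B_l$. Then, for some $Y$, the matrices
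$$E^{\oplus N}\oplus B\oplus Y\quad\text{and}\quad\mathbf H^{\oplus Nr}\oplus A\oplus Y$$
agree up to permutations. Since $A\trianglelefteq B$, the matrix $Z=B\oplus Y$ satisfies
$$E^{\oplus N}\oplus Z\trianglelefteq\mathbf H^{\oplus Nr}\oplus Z.$$
Apply this relation $L$ times, reusing $Z$, and then apply (4) to $Z$. We obtain
$$E^{\oplus NL}\trianglelefteq\mathbf H^{\oplus n'},\qquad n'=NLr+c_Z. \tag{7}$$

*Step 4: extracting the fit.* Arrange the right side of (7) as the block matrix $(\mathbf H_{ji}I_{n'})$, and the left side as $\bigoplus_jx_{jj}I_{NLm_j}$. Split the multipliers into blocks $P_j$ and $Q_i$ accordingly. Then
$$\sum_j\sum_{i\in N_j}x_{ji}\,P_j(t)Q_i(t)=\bigoplus_jx_{jj}I_{NLm_j}+O(t).$$
Let $U_j$ consist of the rows of $P_j$ that belong to block $j$ of the target. Let $V_i$ consist of the columns of $Q_i$ that belong to block $i$.

The symbols $x_{ji}$ are linearly independent. Comparing the coefficients of $x_{ji}$ in block $(j,i)$ gives exactly (2). This border fit has ratios $NLm_j/(NLr+c_Z)$. Let $L\to\infty$ and then $r\downarrow n$ to obtain $d$.

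Finally, (b) says that $d\in\mathscr W^*$: a rank function with $\rho(\mathbf H)>0$ can be rescaled, and one with $\rho(\mathbf H)=0$ vanishes by (4). Thus $\mathscr L=\mathscr W^*$, and taking antiblockers gives $\mathscr W=\mathscr L^*$. ∎

### C. Proofs of Theorem 2 and Corollaries 2 and 3

**Theorem 2.** A linear index code of length $n$ broadcasts $\sum_iG_is_i$, where $s_i\in\mathbb C^{m_i}$. Receiver $j$ has a matrix $F_j$ with $F_jG_j=I$ and $F_jG_i=0$ for $i\notin N_j$.

Substitute $F_jG_i$ for $x_{ji}$, padding with zeros to a common square size, and divide the ordinary rank by $n$. This rank function has $\rho(\mathbf H)\le1$ and $\rho(x_{jj})=m_j/n$. Since $\mathscr W$ is closed, $\mathscr C\subseteq\mathscr W$.

Next, take a rank function with $\rho(\mathbf H)\le1$, and put $f(J)=\rho(\mathbf H[[K],J])$. This function is monotone, and it is submodular by Lemma 1(b). Row $j$ vanishes on $B_j$, so Lemma 1(a) gives
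$$f(B_j\cup\{j\})\ge f(B_j)+\rho(x_{jj}).$$
Thus $\mathscr W\subseteq\mathscr P$.

Taking antiblockers gives the inclusions for $\mathscr L$. The bounds on $d_{\rm sum}$ follow from Corollary 1, using $\mathscr W\subseteq\mathscr P$ for the lower bound and matrix substitutions for the upper bound. ∎

**Corollary 2.** By [13], composite coding attains $\mathscr P$ whenever $K\le5$. We check that it can be implemented linearly over $\mathbb C$.

Write $A_j=N_j\setminus\{j\}$. The scheme uses rates $S_J$, for nonempty $J\subseteq[K]$, with $\sum_{J\not\subseteq A_j}S_J\le1$ for each $j$. Receiver $j$ has a decoding set $D_j\ni j$ such that
$$\sum_{i\in J}R_i<\sum_{J'\subseteq D_j\cup A_j,\ J'\cap J\ne\emptyset}S_{J'}\qquad\text{for all nonempty } J\subseteq D_j\setminus A_j.$$
We may take all rates rational and choose $n$ to clear denominators.

For each $J$, form $nS_J$ generic linear combinations of the message symbols in $J$. Broadcast $n$ generic combinations of all these composite symbols. Each receiver lacks at most $n$ composite symbols, so it recovers them all.

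Receiver $j$ then uses the composites with $J'\subseteq D_j\cup A_j$. The displayed inequalities imply Hall's condition for matching its unknown message symbols to these equations. The generic coefficient matrix therefore has full column rank.

Hence $\mathscr C=\mathscr P$, and $d_{\rm sum}=b=\operatorname{minrk}_f$ is the optimal broadcast rate. By [14, Theorems 2 and 3], this rate equals $\operatorname{mais}(\mathcal D)$ except for 28 five-vertex digraphs. For those, $\operatorname{mais}(\mathcal D)=2$ and the rate is $5/2$. ∎

**Corollary 3.** Replace each stream by a vector of $M$ streams, and use $v_a\otimes I_M$ and $u_a\otimes I_M$. Condition (1) still removes all later streams, whatever the link matrices are. The direct link is invertible, so $M\mathscr L$ is achievable.

A central processor can simulate message passing. For its upper bound, take as the channel a matrix attaining $\operatorname{minrk}_M$. Even with cooperating transmitters, the capacity of that channel is $\operatorname{minrk}_M\log\mathrm{SNR}+O(1)$. ∎

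### D. Proof of Theorem 3

We use three published facts.

- There is a finitely presented torsion-free group $\Gamma$ with unsolvable word problem [21].
- The von Neumann rank on matrices over $\mathbb C[\Gamma]$ is a Sylvester matrix rank function. It satisfies (R2), (R3) and $\operatorname{rk}(AB)\le\min(\operatorname{rk}A,\operatorname{rk}B)$. An element acting injectively on $\ell^2(\Gamma)$ has rank 1 [22].
- A null-homotopic edge loop in a combinatorial 2-complex is the boundary of a van Kampen diagram, that is, of a finite contractible planar 2-complex mapping combinatorially to it [23].

**The complex.** Given a word $\omega$, add generators for subwords and inverses to obtain a finite presentation
$$\Gamma=\langle S\mid e=1,\ abc=1\text{ for }(a,b,c)\in T\rangle.$$
We arrange that a symbol $z\in S\setminus\{e\}$ represents $\omega$, and that $S$ has an involution $s\mapsto s'$ with $e'=e$. We also arrange that $T$ contains every $(s,s',e)$ and is closed under cyclic shifts.

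Let $\mathcal X$ have vertices $1,2,3$, read modulo 3. It has an edge $p=(s,k)$ from $k$ to $k+1$ for each $s\in S$ and each $k$. Write $g_p\in\Gamma$ for the element represented by $s$. Attach a triangle $((a,1),(b,2),(c,3))$ for each $(a,b,c)\in T$.

Compute $\pi_1(\mathcal X)$ using the spanning tree $(e,1),(e,2)$. The triangle $(e,e,e)$ makes $(e,3)$ trivial. The cyclic shifts of $(s,s',e)$ and $(s',s,e)$ identify $(s,1)$, $(s,2)$ and $(s,3)$. The remaining relations are those of $\Gamma$.

Put $q_0=(e,1)$ and $q_1=(z,1)$. If $\omega=1$, the loop $q_1q_0^{-1}$ is therefore null-homotopic.

**The network.** There are three frame users $1,2,3$, three users $p^+,p^-,p^0$ for each edge $p$, one user for each triangle, and a test user $\theta$. Put $S_p=\{p^+,p^-\}$, and add $\theta$ to $S_{q_1}$.

Every receiver hears every transmitter, with the following exceptions. Here $p$ is an edge from $k$ to $k+1$.

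1. Distinct frame users do not hear each other.
2. Frame user $k+2$ hears nobody in $S_p\cup\{p^0\}$.
3. User $p^0$ hears nobody in $S_p$.
4. User $p^+$ does not hear $k$, and $p^-$ does not hear $k+1$.
5. User $\theta$ hears nobody in $S_{q_0}$.
6. The user of a triangle $(p_1,p_2,p_3)$ hears nobody in $S_{p_1}\cup S_{p_2}\cup S_{p_3}$.

This digraph is computable from $\omega$. The frame gives $\operatorname{mais}(\mathcal D)\ge3$.

**If $\omega\ne1$, then $d_{\rm sum}=3$.** Let $\varepsilon_k$ be the standard columns of $\mathbb C[\Gamma]^3$. For an edge $p$ from $k$ to $k+1$, put
$$y_p=\varepsilon_kg_p-\varepsilon_{k+1},\qquad\ell_p=\varepsilon_k^T+g_p\varepsilon_{k+1}^T.$$
Assign a row $\alpha_j$ and a column $\beta_j$ to each user $j$ as follows.

| User | $\alpha_j$ | $\beta_j$ | $\alpha_j\beta_j$ |
|---|---|---|---|
| $k$ | $\varepsilon_k^T$ | $\varepsilon_k$ | $1$ |
| $p^+$ | $\varepsilon_{k+1}^T$ | $y_p$ | $-1$ |
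| $p^-$ | $\varepsilon_k^T$ | $y_p$ | $g_p$ |
| $p^0$ | $\ell_p$ | $\varepsilon_k$ | $1$ |
| $(p_1,p_2,p_3)$ | $(1,\ g_{p_1},\ g_{p_1}g_{p_2})$ | $\varepsilon_1$ | $1$ |
| $\theta$ | $\ell_{q_0}$ | $y_{q_1}$ | $\omega-1$ |

In each of the six exceptions, $\alpha_j\beta_i=0$. Substitute $\alpha_j\beta_i$ for $x_{ji}$ and take the von Neumann rank. Then $\mathbf H$ factors through three coordinates, so $\rho(\mathbf H)\le3$.

Since $\omega$ has infinite order, no nonzero function in $\ell^2(\Gamma)$ is invariant under it. Thus every diagonal entry has rank 1. Corollary 1 gives $d_{\rm sum}\le3$, and so $d_{\rm sum}=\operatorname{mais}(\mathcal D)=3$.

**If $\omega=1$, then $d_{\rm sum}>3$.** Otherwise, Corollary 1 gives a rank function with $\rho(\mathbf H)\le3$ and $\rho(x_{jj})\ge1$ for all $j$. Write
$$r(I,J)=\rho(\mathbf H[I,J]),\qquad f(J)=r([K],J),\qquad F=\{1,2,3\}.$$
By Lemma 1(a), $f(J\cup\{j\})\ge f(J)+1$ whenever $j$ hears nobody in $J$.

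Since $r(F,F)\ge3$, we have $r(F,[K])=\rho(\mathbf H)=3$. Lemma 1(b), applied to $(F,J)$ and $([K],[K])$, now gives
$$r(F,J)=f(J)\quad\text{for all } J. \tag{8}$$
Each frame row vanishes on the other two frame columns. Lemma 1(a) therefore also gives $r(\{k\},[K])\le1$ for $k\in F$.

We derive four facts.

- **(i)** $f(S_p)\le1$. By exceptions 3 and 2, adding $p^0$ and then $k+2$ raises $f$ by at least 2.
- **(ii)** $r(\{l\},S_p)\ge1$ for each endpoint $l$ of $p$. By exception 4, $f(S_p\cup\{k\})\ge2$. By (8) and subadditivity over the three frame rows, this quantity is at most $1+r(\{k+1\},S_p)$. The other endpoint is symmetric.
- **(iii)** For a triangle, $f(S_{p_1}\cup S_{p_2}\cup S_{p_3})\le2$, while the union of any two of these sets has $f\ge2$. The upper bound follows from exception 6. For the lower bound, one of the two edges has an endpoint whose frame row vanishes on the other edge's set. Apply (ii) and Lemma 1(a).
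- **(iv)** $r(\{1,2\},S_{q_0}\cup S_{q_1})\ge2$. This follows from exception 5 and (8), because row 3 vanishes on these columns.

Take a van Kampen diagram with boundary $q_1q_0^{-1}$, and let it have $\nu$ vertices. Build a matrix $Z$ with one row for each vertex. Each diagram edge labelled $p$ contributes a group of columns indexed by $S_p$. In the row of an endpoint labelled $l$, this group has entries $\mathbf H[\{l\},S_p]$. Its other entries are zero.

By (i), each group has rank at most 1. The three groups of a face form $\mathbf H[F,S_{p_1}\cup S_{p_2}\cup S_{p_3}]$, padded with zero rows. By (iii), (8) and submodularity, adding one of them to a column set containing the other two does not increase the rank.

Choose a spanning tree of the diagram's graph. Its groups have total rank at most $\nu-1$. The other edges are dual to a spanning tree of the planar dual, which we root at the outer face. Process the bounded faces from the leaves toward the root, adding each face's parent edge. At that moment its other two edges are already present. Hence
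$$\rho(Z)\le\nu-1.$$

For a lower bound, start with the two boundary vertices and the two boundary edges. Order the other vertices so that each is joined to an earlier one, and select one such edge for each. The selected groups form a block triangular matrix. Its first diagonal block has rank at least 2 by (iv). Each of its other $\nu-2$ diagonal blocks has rank at least 1 by (ii). Thus $\rho(Z)\ge\nu$, a contradiction.

**The reduction.** Compute $\operatorname{mais}(\mathcal D)$. If it exceeds 3, then $\omega=1$. Otherwise, $\omega\ne1$ exactly when $d_{\rm sum}=\operatorname{mais}(\mathcal D)$. An algorithm for the latter question would solve the word problem of $\Gamma$. ∎

### E. Proof of Theorem 4

**The graphs.** We build graphs $G_k$ with distinguished vertex sets called *probes*. The graph $G_1$ is one vertex, which forms its only probe.

To build $G_{k+1}$, take a main copy of $G_k$ and a further copy for each of its probes $S$. For each probe $Q$ of the copy belonging to $S$, add a vertex $v$ adjacent to all of $Q$. The probes of $G_{k+1}$ are all the resulting sets $S\cup Q$ and $S\cup\{v\}$.

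The vertex of $G_1$ has level $\gamma=1$. Vertices added in forming $G_{k+1}$ have level $k+1$, and copies keep their levels. Adjacent vertices have different levels. The network is $G_k$ with every edge bidirected.

**Part 1.** We construct polynomials $a_j,b_j\in\mathbb C[s]$ for the vertices and $c_S\in\mathbb C[s]$ for the probes. Let $\operatorname{ord}$ be the order of vanishing at $s=0$. We require that $\delta_j=\operatorname{ord}(a_j-b_j)$ is finite and that

- (α) $\operatorname{ord}(c_S-b_j)>\delta_j$ for every $j\in S$;
- (β) $\operatorname{ord}(a_v-b_q)>\delta_q$ and $\operatorname{ord}(a_q-b_v)\ge\delta_v$ for every edge $vq$ with $\gamma(v)>\gamma(q)$.

For $G_1$, take $a=1$ and $b=c=0$.

In the inductive step, choose $N$ larger than every $\delta_j$ of the main copy. Apply the map $y\mapsto c_S+s^{N+1}y$ to all polynomials of the copy belonging to $S$. This preserves (α) and (β) within that copy. For a probe $Q$ of that copy and its new vertex $v$, use the transformed $c_Q$ to set
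$$a_v=c_{S\cup Q}=c_Q,\qquad b_v=c_{S\cup\{v\}}=c_S+s^N.$$
Then $\delta_v=N$.

Both new probe polynomials agree with $c_S$ modulo $s^N$, so (α) holds for their members in $S$. For members of $Q$ it is inherited, and for $v$ it is immediate. For a new edge $vq$, the first inequality in (β) is (α) for $Q$. The second holds because $\operatorname{ord}(a_q-b_v)=N$.

For $G_k$, put $s=t^k$ and let $\lambda_j$ be the lowest nonzero coefficient of $a_j-b_j$. Define
$$U_j=\lambda_j^{-1}t^{\gamma(j)}s^{-\delta_j}(1,\,-b_j),\qquad V_j=t^{-\gamma(j)}(a_j,\,1)^T.$$
Then $U_jV_j=1+O(t)$. For an edge with $\gamma(v)>\gamma(q)$, property (β) gives
$$\operatorname{ord}_t(U_qV_v)\ge k+\gamma(q)-\gamma(v)\ge1,\qquad\operatorname{ord}_t(U_vV_q)\ge\gamma(v)-\gamma(q)\ge1.$$
This is a border fit of type $(1,\dots,1;2)$. By Theorem 1, each user achieves 1/2 DoF.

For optimality, take an edge and set the four gains between its two users to 1. Let their receivers cooperate and give them all other messages. The remaining channel has rank 1, so the two users have total DoF at most 1.

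**Part 2.** We use the standard polymatroid argument [1], [13]. Suppose symmetric DoF $d$ is achievable without message passing, with messages $W_j$. Set every gain to 1, and put $Y=\sum_iX_i+Z$, with $Z$ unit-variance Gaussian noise. Let $f$ be a limit point, as $n\to\infty$ and then $\mathrm{SNR}\to\infty$, of
$$f(S)=\frac{I(W_S;Y^n\mid W_{S^c})}{n\log\mathrm{SNR}}.$$
The messages are independent, so $f$ is monotone and submodular, with values in $[0,1]$.

Receiver $j$ can be simulated from $Y$ and the messages of its non-neighbors. Fano's inequality thus gives $f(T\cup\{j\})\ge f(T)+d$ for every set $T$ of neighbors of $j$.

We claim that each copy of $G_l$ in the construction has a probe with $f\ge(l+1)d/2$. This is clear for $l=1$. For the inductive step, choose such a probe $S$ in the main copy, and such a probe $Q$ in the copy belonging to $S$. Let $v$ be the corresponding new vertex. Then
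$$f(S\cup Q)+f(S\cup\{v\})\ge f(S)+f(Q\cup\{v\})\ge f(S)+f(Q)+d\ge(l+2)d.$$
One of the two new probes has the required value.

Therefore $(k+1)d/2\le1$. Orthogonal access on a reciprocal network uses no message passing, so it obeys the same bound.

**Part 3.** A whole-message linear scheme has constant matrices $U_j,V_j$ with $U_jV_j=I_{m_j}$. For each edge $ij$, at least one of $U_jV_i$ and $U_iV_j$ vanishes, according to which user is decoded first. Put
$$\widetilde U_j=U_j\otimes V_j^T,\qquad\widetilde V_j=V_j\otimes U_j^T.$$
Then $\widetilde U_j\widetilde V_i=(U_jV_i)\otimes(U_iV_j)^T$. This is the identity for $i=j$, and zero on every edge. So the tuple $(m_j^2/n^2)_j$ is achievable without message passing.

Suppose time sharing among whole-message schemes gives every user at least $d$ DoF. By Jensen's inequality, the same time sharing among their squared schemes gives every user at least $d^2$. Part 2 yields $d^2\le2/(k+1)$, and this bound passes to the closure. ∎
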